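\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{complete}{Theorem 1}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\DIV}{\mathsf{DIV}}

\title{Matrix Division and Low-Rank Products\\ in the Congested Clique Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gall [DISC'16] showed that the congested clique can compute $k\le n$ independent products of $n\times n$ matrices in $O(k^{2/\omega}n^{1-2/\omega})$ rounds, and proved a similar bound for rectangular matrices. His algorithm for matrix inversion is polynomially slower, and he asked whether randomization closes the gap. We extend his bound, for inner dimension at most $n$, from products $AB$ to quotients $AM^{-1}B$. All our bounds concern finite fields of polynomial order and omit a factor $n^{\epsilon}$. The extension holds for every $k\le n$ with randomization. Without randomization, $k\le n$ square quotients take $k^{8/9}n^{1/9}+k^{4/17}n^{9/34}$ rounds, which matches the current bound for multiplication when $k\ge n^{0.235}$. The same bound holds for determinants and ranks. This lowers the deterministic exponent of inversion and of the determinant from $5/9$ to $9/34$, and removes the assumption of large characteristic. The deterministic algorithms use the unbounded local computation of the model. We also speed up multiplication itself on inputs of low rank, but not in the worst case.
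\end{abstract}

\section{Introduction}

\paragraph{Background.}
The congested clique consists of $n$ nodes working in synchronous rounds. In a round every node may send $O(\log n)$ bits to every other node, and local computation is free. Censor-Hillel et al.~\cite{CKKLPS} showed how to multiply two $n\times n$ matrices in this model in $O^*(n^{1-2/\omega})$ rounds. Here $\omega$ is the exponent of matrix multiplication, and $O^*(f)$ means $O(n^\epsilon f)$ for every fixed $\epsilon>0$. The main theorem of Le Gall \cite{LG} generalizes this to $k$ independent rectangular products. For square matrices and $k\le n$ its bound is $O^*(k^{2/\omega}n^{1-2/\omega})$. Batches of smaller square matrices were treated later in \cite{CEV}. With the recent bound $\omega\le 9/4$ \cite{OpenAI}, Le Gall's bound becomes $O^*(k^{8/9}n^{1/9})$, and the rectangular case benefits in the same way from \cite{ABZ,Uzn}.

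Inversion has remained much more expensive. Le Gall computes the inverse and the determinant deterministically from about $\sqrt n$ products, in characteristic larger than $n$. This takes $O^*(n^{1-1/\omega})$ rounds, today $O^*(n^{5/9})$. Over large fields he also gives randomized $O^*(n^{1-2/\omega})$-round algorithms for the determinant, the rank and linear systems, and he leaves the corresponding question for the inverse open. We know of no later improvement in this model. Parallel block elimination, as in \cite{Tiskin}, suggests a bound near $\sqrt n$, since one node can receive a pivot block of side $\sqrt n$ in a round.

\paragraph{Our results.}
We strengthen Le Gall's main theorem in two directions. The first extends it from multiplication to division. Throughout, $\F$ is any finite field whose order is at most polynomial in $n$.

\begin{theorem}[Simplified version]\label{th:main}
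Let $k\le n$. Given $k$ triples $(A_i,M_i,B_i)$ of $n\times n$ matrices over $\F$, with each $M_i$ invertible, the matrices $A_iM_i^{-1}B_i$ can be computed by a randomized algorithm in $O^*(k^{2/\omega}n^{1-2/\omega})$ rounds, and by a deterministic algorithm in
\[
O^*\!\left(k^{2/\omega}n^{1-2/\omega}+\sqrt n\,(k/n)^{1/(\omega+2)}\right)
\]
rounds.
\end{theorem}

For $\omega\le 9/4$ the deterministic bound is $O^*(k^{8/9}n^{1/9}+k^{4/17}n^{9/34})$, and the first term dominates when $k\ge n^{47/200}$. The complete version in Section~\ref{sec:div} covers every inner dimension $m\le n$. The method applies to the other basic problems of linear algebra as well.

\begin{theorem}\label{th:det}
The ranks and determinants of $k\le n$ matrices in $\F^{n\times n}$, and the inverses of the invertible ones, can be computed within the two bounds of Theorem~\ref{th:main}. For one matrix this gives $O^*(n^{1/9})$ rounds with randomization and $O^*(n^{9/34})=O(n^{0.2648})$ rounds without.
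\end{theorem}

The second direction concerns the multiplication problem itself: with randomization, the inner dimension in Le Gall's bound can be replaced by the rank of the output. Let $T(n,m,k)$ denote his bound for $k$ products of an $n\times m$ matrix by an $m\times n$ matrix. It is recalled in Equation~(\ref{eq:T}).

\begin{theorem}\label{th:low}
Let $k,m\le n$.
\begin{enumerate}
\item[(a)] A randomized algorithm computes $k$ products $A_iB_i$, with $A_i\in\F^{n\times m}$ and $B_i\in\F^{m\times n}$, in $O^*(T(n,r,k))$ rounds with high probability. Here $r=\max\{1,\max_i\rk(A_iB_i)\}$ need not be known.
\item[(b)] One product $AB$ with $\rk A\le n^{17/26}$ can be computed deterministically in $O^*(1)$ rounds.
\end{enumerate}
\end{theorem}

For example, a square product of rank at most $n^{3/4}$ takes $O^*(1)$ randomized rounds instead of $O^*(n^{1/9})$. We do not lower the worst-case cost of multiplication. Our deterministic algorithms use lists of matrices that do not depend on the input. We prove that these lists exist, and every node finds the same ones by exhaustive search. The model allows this, but it takes exponential local time.

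The algorithms repeatedly lower the rank of a matrix by Wedderburn's formula (see \cite{CFG}). To do so they compress the matrix to a block Hankel matrix, as in the block Wiedemann method \cite{Coppersmith,Wiedemann} and the inversion algorithm of Eberly et al.~\cite{EGGSV}. A Hankel matrix can have large rank and still fit in one node. The randomized bound follows quickly from this observation. It is the analogue of the parallel inversion of Kaltofen and Pan \cite{KP}.

Most of the work goes into removing the randomness. A union bound over all inputs, in the manner of Adleman \cite{Adleman}, would normally require about $n^2$ repetitions. We show that the compression is so unlikely to lose \emph{most} of the rank that all the necessary repetitions can run in parallel on blocks of side $n^{25/34}$. It remains to find blocks of large rank. We do this with a hierarchy of lossy rank condensers, a notion from \cite{FG}, and charge the unsuccessful attempts to the rank that is eventually removed.

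\paragraph{Applications of our results.}
Inversion is the bottleneck in three graph algorithms of \cite{LG}, and all three now run in $O^*(n^{1-2/\omega})$ rounds. Table~\ref{table} lists the exponents.

\begin{table}[ht]
\centering
\caption{Exponents of the round complexity for one instance, with $\omega\le9/4$ used in both columns. The entries marked $\dagger$ require characteristic larger than $n$.}\label{table}
\vspace{2mm}
\begin{tabular}{|l|c|c|}\hline
Problem & This paper & From \cite{LG}\\ \hline
Inverse and determinant, deterministic & $9/34$ & $5/9^{\,\dagger}$\\
Rank, deterministic & $9/34$ & ---\\
Inverse, randomized & $1/9$ & $5/9^{\,\dagger}$\\
Allowed edges of a perfect matching, randomized & $1/9$ & $5/9$\\
Gallai--Edmonds decomposition, randomized & $1/9$ & $5/9$\\
Bipartite minimum vertex cover, randomized & $1/9$ & $5/9$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

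\paragraph{Notations.}
We write $q=|\F|$. Products, inverses, determinants and ranks do not change under field extension. We therefore assume that $q\ge 2^{160}$, and that $q\ge n^c$ for a constant $c$ of our choice. An element of $\F$ still occupies $O(1)$ messages. ``With high probability'' means with probability at least $1-n^{-c'}$ for any prescribed constant $c'$. Matrices are padded with zeros when convenient.

\paragraph{The division problem.}
For $k,m\le n$, the input of $\DIV(n,m,k,\F)$ consists of matrices $A_i\in\F^{n\times m}$, $B_i\in\F^{m\times n}$ and invertible matrices $M_i\in\F^{m\times m}$, for $1\le i\le k$. Node $v$ holds row $v$ of each $A_i$, column $v$ of each $B_i$ and, if $v\le m$, row $v$ of each $M_i$. It must output row $v$ and column $v$ of each $A_iM_i^{-1}B_i$. The case $M_i=I$ is the multiplication problem of \cite{LG}.

\paragraph{Teams.}
Lenzen's routing theorem \cite{Lenzen} states that any set of messages in which every node is the source and the destination of at most $n$ messages can be delivered deterministically in $O(1)$ rounds. A load of $L$ messages per node thus costs $O(1+L/n)$ rounds, and disjoint sets of nodes can run unrelated algorithms at the same time. We call such a set a \emph{team}. A team stores a matrix by spreading its entries evenly. It can make $O(n)$ values known to all its members in $O(1)$ rounds: it spreads them evenly, and each member sends its share to the others.

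\paragraph{Matrix multiplication.}
Let $\omega(\gamma)$ be the exponent of the product of an $n\times n^\gamma$ matrix by an $n^\gamma\times n$ matrix in characteristic zero, and let $\omega=\omega(1)$. We use $\omega\le9/4$ \cite{OpenAI} and $\omega(1/2)=2$ \cite{ABZ,Uzn} only to obtain numerical values. A tensor power of a fixed rational algorithm can be applied over $\F$ by lifting the entries to integer polynomials. The intermediate values then have polylogarithmic length, which $O^*$ absorbs.

We recall the simulation of \cite{CKKLPS,LG}. Suppose that a product of shape $a\times b\times c$ has a bilinear algorithm of rank at most $p$, and apply it to blocks of size $w\times w$ in a team of $p$ nodes. Divide the $w^2$ positions within a block evenly among the nodes. The owner of a position collects the at most $2p$ input entries in that position and forms the required linear combinations. Each node then receives and multiplies one pair of blocks, and the results are decoded in the same way. The load is $O(w^2+p)$. In particular, the team multiplies two $N\times N$ matrices in $O^*(\mu(N,p))$ rounds, where
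\[
\mu(N,p)=1+\frac{N^2}{n\,p^{2/\omega}}.
\]

For $k,m\le n$, let $\gamma=0$ if $m\le\sqrt{kn}$, and otherwise let $\gamma\in[0,1]$ solve $m=n(n/k)^{(\gamma-1)/\omega(\gamma)}$. The bound of \cite[Theorem 1]{LG} is $O^*(T(n,m,k))$, where
\begin{equation}\label{eq:T}
T(n,m,k)=k^{2/\omega(\gamma)}n^{1-2/\omega(\gamma)}\ge k.
\end{equation}
It comes from the simulation with $p\approx n/k$, $a=c\approx p^{1/\omega(\gamma)}$, $b\approx a^\gamma$ and $w\approx n/a$. Rank is invariant under permutations of $a,b,c$. Hence a team of $\Theta(n/k)$ nodes computes within this bound any product with one dimension $O(m)$ and the other two $O(n)$. Moreover $\omega(\gamma)\ge\gamma\omega$ for $\gamma\le1$, so
\begin{equation}\label{eq:muT}
\mu(m,n/k)\le 1+T(n,m,k)\,(n/k)^{2\gamma/\omega(\gamma)-2/\omega}\le 2\,T(n,m,k).
\end{equation}

\paragraph{Outer inverses.}
A matrix $X$ is an \emph{outer inverse} of $A$ if $XAX=X$. Its \emph{residual} is $A-AXA$, and $X$ is \emph{complete} if the residual is zero. Every matrix has a complete outer inverse, and for an invertible matrix this is the inverse. The following facts are classical.

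\begin{lemma}\label{lem:outer}
Let $X$ be an outer inverse of $A$, with residual $A'$.
\begin{enumerate}
\item[(i)] $\rk A'=\rk A-\rk X$.
\item[(ii)] If $Y$ is an outer inverse of $UAV$, then $VYU$ is an outer inverse of $A$ with the same rank as $Y$.
\item[(iii)] If $X'$ is an outer inverse of $A'$, then $X+(I-XA)X'(I-AX)$ is an outer inverse of $A$ with residual $A'-A'X'A'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The matrix $XA$ is a projection onto $\im X$ that vanishes on $\ker A$. The kernel of $A'=A(I-XA)$ is therefore $\ker A\oplus\im X$.

(ii) We have $(VYU)A(VYU)=VYU$ and $Y=YUA\,(VYU)\,AVY$.

(iii) Let $Z=(I-XA)X'(I-AX)$. Then $XAZ=0$, $ZAX=0$ and $AZA=A'X'A'$. Since $(I-AX)A(I-XA)=A'$, we also have $ZAZ=Z$.
\end{proof}

Our algorithms start from $X=0$ and repeatedly \emph{absorb} an outer inverse $X'$ of the current residual, as in (iii). This takes $O(1)$ products. It lowers the rank of the residual by exactly $\rk X'$, and changes the residual by a matrix of rank at most $\rk X'$.

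\section{Matrix Division in the Congested Clique Model}\label{sec:div}

This section proves the general form of our main result.

\begin{complete}[Complete version]
Let $k,m\le n$. The problem $\DIV(n,m,k,\F)$ has a randomized algorithm that is always correct and stops within $O^*(T(n,m,k))$ rounds with high probability. Its deterministic round complexity is
\[
O^*\!\left(T(n,m,k)+\frac{m}{\sqrt n}\Big(\frac kn\Big)^{1/(\omega+2)}\right).
\]
\end{complete}

For $k=1$, the second term is at most one whenever $m\le n^{25/34}$.

\subsection{Two ways to compress a matrix}

A uniformly random $a\times b$ matrix $Z$ satisfies
\begin{equation}\label{eq:tail}
\Pr[\rk Z\le t]\le 4q^{-(a-t)(b-t)}\qquad\text{for all real } 0\le t\le\min\{a,b\}.
\end{equation}
Indeed, for integer $t$ there are at most $4q^{t(a-t)}$ subspaces of dimension $t$ in $\F^a$, and each contains all the columns with probability $q^{-(a-t)b}$. For other $t$, round down.

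We also use the following union bound. At most $q^{2Nr}$ matrices in $\F^{N\times N}$ have rank $r$, and $\sum_{r\ge1}q^{-Nr}<1$. So if a random list fails on each fixed matrix of rank $r\ge1$ with probability at most $q^{-3Nr}$, then some list fails on no nonzero matrix.

\begin{lemma}\label{lem:cond}
Let $A\in\F^{N\times N}$ have rank $r\ge1$, and let $\rho=\min\{r,D\}$. For independent uniform $U\in\F^{D\times N}$ and $V\in\F^{N\times D}$,
\[
\Pr[\rk(UAV)\le\rho/4]\le q^{-D\rho/8}.
\]
\end{lemma}
\begin{proof}
The rank $r'$ of $UA$ is distributed as that of a uniform $D\times r$ matrix. By (\ref{eq:tail}), $r'\le\rho/2$ has probability at most $4q^{-D\rho/4}$. Fix $U$ with $r'>\rho/2$. The rank of $UAV$ is distributed as that of a uniform $r'\times D$ matrix, so it is at most $\rho/4$ with probability at most $4q^{-3D\rho/16}$. The sum of the two bounds is at most $q^{-D\rho/8}$, as $q\ge2^{48}$.
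\end{proof}

\begin{corollary}\label{cor:cond}
Let $N=\tau D$ for an integer $\tau$. There are $24\tau^2$ pairs $(U_j,V_j)\in\F^{D\times N}\times\F^{N\times D}$ such that for every $A\in\F^{N\times N}$:
\begin{enumerate}
\item[(i)] if $\rk A\le D$, then $\rk(U_jAV_j)\ge\frac14\rk A$ for some $j\le24\tau$;
\item[(ii)] if $\rk A>D$, then $\rk(U_jAV_j)\ge D/4$ for some $j\le24\tau^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Independent random pairs fail on a matrix of rank $r$ with probability at most $q^{-3Nr}$ in case (i), and at most $q^{-3N^2}$ in case (ii). Apply the union bound.
\end{proof}

This compression needs $D^2$ entries to retain rank $\Omega(D)$. The next one retains a constant fraction of the rank with far fewer entries. Fix a \emph{width} $s\ge1$ and put $\ell=\lceil N/s\rceil$. A \emph{seed} is a triple $(U,R,V)\in\F^{s\times N}\times\F^{N\times N}\times\F^{N\times 2s}$. Given $A\in\F^{N\times N}$, let $\mathcal U$ have the block rows $U(AR)^i$ and let $\mathcal V$ have the block columns $(RA)^jV$, for $0\le i,j<\ell$. Define
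\[
H=\mathcal UA\mathcal V=(h_{i+j})_{0\le i,j<\ell},\qquad\text{where } h_t=U(AR)^tAV .
\]
The matrix $H$ is determined by $O(s^2\ell)$ field elements.

\begin{lemma}\label{lem:hankel}
If $A$ has rank $r\ge1$ and the seed is uniform, then $\Pr[\rk H<r/64]\le q^{-sr/160}$. Consequently there is a list of $480\ell$ seeds such that, for every $A\in\F^{N\times N}$, one of them gives $\rk H\ge\frac1{64}\rk A$.
\end{lemma}
\begin{proof}
The second claim follows from the first by the union bound, because $s\ell\ge N$. If $r<8s$, the first claim follows from Lemma~\ref{lem:cond} applied to the first $s$ columns of $h_0$, with $D=s$ and $\rho\ge r/8$. Assume now that $r\ge8s$, and put $e=\lfloor r/(8s)\rfloor$. Then $e\le\ell$ and $r/16\le se\le r/8$.

Each of the $2s$ columns $v$ of $V$ defines a chain of vectors $(AR)^tAv$, for $0\le t\le2e-2$. Reveal the chains one after another, each in order of increasing $t$. Call a vector \emph{fresh} if it is outside the span of the vectors revealed before it, and abandon a chain at its first vector that is not fresh.

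Conditioned on the past, each revealed vector is uniform in $\im A$. This is clear for the first vector $Av$ of a chain. Any later vector is $ARw$, where $w$ is the fresh vector preceding it. So far $R$ has been evaluated only on vectors revealed before $w$, and $w$ is outside their span, so $Rw$ is uniform.

Fewer than $4se\le r/2$ vectors are revealed in total. Each chain is therefore abandoned with conditional probability at most $2e\,q^{-r/2}$. The probability that at least $s$ chains are abandoned is at most
\begin{equation}\label{eq:chains}
\binom{2s}{s}\big(2e\,q^{-r/2}\big)^s\le 8^{se}q^{-4s^2e}.
\end{equation}

Fix $R$ and $V$ for which this does not happen, and choose $s$ chains that were not abandoned. All their vectors are linearly independent. Let $g_t$ be the $s\times s$ submatrix of $h_t$ given by these chains. Since $U$ is uniform, $g_0,\ldots,g_{2e-2}$ are independent and uniform.

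For $0\le i<e$, let $G_i=(g_{a+b})_{0\le a,b\le i}$, which is a submatrix of $H$. For $i\ge1$,
\[
G_i=\begin{pmatrix}G_{i-1}&E\\F&g_{2i}\end{pmatrix},
\]
where $G_{i-1}$, $E$ and $F$ depend only on $g_0,\ldots,g_{2i-1}$. Choose a largest invertible submatrix $W$ of $G_{i-1}$, and let $E_0$ and $F_0$ consist of the corresponding rows of $E$ and columns of $F$. Taking a Schur complement gives
\[
\rk G_i\ge\rk G_{i-1}+\rk Z_i,\qquad\text{where } Z_i=g_{2i}-F_0W^{-1}E_0 .
\]
Put $Z_0=g_0$. Each $Z_i$ is uniform given $g_0,\ldots,g_{2i-1}$, so $Z_0,\ldots,Z_{e-1}$ are independent and uniform. If $\rk H<se/4$, at least $e/2$ of them have rank at most $s/2$. By (\ref{eq:tail}) this has probability at most
\begin{equation}\label{eq:corners}
2^e\big(4q^{-s^2/4}\big)^{e/2}=4^eq^{-s^2e/8}.
\end{equation}
As $q\ge2^{160}$, the sum of (\ref{eq:chains}) and (\ref{eq:corners}) is at most $(16q^{-1/8})^{s^2e}\le q^{-s^2e/10}$. The claim follows from $se\ge r/16$.
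\end{proof}

Suppose that $s=O(N)$ and $sN=O(n)$. A team of $p$ nodes holding $A$ and a seed can then perform the following \emph{Hankel step} in $O^*(\mu(N,p))$ rounds.
\begin{enumerate}
\item Compute $\mathcal U$, $\mathcal V$ and $H$. With repeated squaring of $AR$ and $RA$, each further product doubles the number of known blocks of $\mathcal U$ or $\mathcal V$. Hence $O(\log n)$ products of size $O(N)$ suffice.
\item Make the $O(sN)=O(n)$ entries of $h_0,\ldots,h_{2\ell-2}$ known to all members. Each member computes $\rk H$ and, by a fixed rule, the same complete outer inverse $Y$ of $H$.
\item Compute $\mathcal VY\mathcal U$. By Lemma~\ref{lem:outer}, this is an outer inverse of $A$ of rank $\rk H$.
\end{enumerate}

\subsection{Proof of Theorem \ref{th:main}}

To \emph{reduce} a matrix will mean to compute its rank and a complete outer inverse. In each algorithm below, the rank is the sum of the ranks absorbed. We begin with the randomized case.

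\begin{proposition}\label{prop:rand}
For $N=O(n)$, a team of $p$ nodes can reduce an $N\times N$ matrix by a randomized algorithm that is always correct and takes $O^*(\mu(N,p))$ rounds with high probability.
\end{proposition}
\begin{proof}
While the residual is nonzero, apply to it a Hankel step of width $s=1$ with a new uniform seed, and absorb the result. Each member draws its own share of the seed. By Lemma~\ref{lem:hankel}, an iteration multiplies the rank of the residual by at most $63/64$ with probability at least $1/2$. By the Chernoff bound, $O(\log n)$ iterations suffice with high probability.
\end{proof}

For the deterministic case, associate with a team of $p$ nodes the block size
\[
d(p)=\big\lfloor\sqrt n\;p^{1/(\omega+2)}\big\rfloor .
\]
At this size the team can afford to try all the seeds.

\begin{proposition}\label{prop:base}
A team of $p$ nodes can deterministically reduce a $d(p)\times d(p)$ matrix in $O^*(1)$ rounds.
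\end{proposition}
\begin{proof}
Write $d=d(p)$, and use the list of Lemma~\ref{lem:hankel} with $N=d$ and $s=\lceil n/d\rceil$. Then $s=O(d)$, $sd=O(n)$ and $\ell\le\lceil p^{2/(\omega+2)}\rceil\le p$. Split the team into $\ell$ subteams of $p'=\lfloor p/\ell\rfloor=\Omega(p^{\omega/(\omega+2)})$ nodes, and give $480$ seeds to each. The choice of $d$ yields
\[
\mu(d,p')\le1+\frac{p^{2/(\omega+2)}}{(p')^{2/\omega}}=O(1).
\]
In one iteration, copy the residual to every subteam. The load is $O(\ell\lceil d^2/p\rceil)$, which is $O(n)$ because $\omega\ge2$. Every subteam performs the Hankel steps for its seeds, in $O^*(1)$ rounds. The whole team then absorbs an outer inverse of largest rank among those found. This multiplies the rank of the residual by at most $63/64$, so the residual is zero after $O(\log n)$ iterations.
\end{proof}

A larger matrix is reduced block by block. Applying Corollary~\ref{cor:cond} directly with $D=d(p)$ could take on the order of $(N/D)^2$ attempts for each useful block. The next proposition brings the total number of attempts down to $O^*(N/D)$.

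\begin{proposition}\label{prop:det}
For $N=O(n)$, a team of $p$ nodes can deterministically reduce an $N\times N$ matrix in $O^*(\mu(N,p)+N/d(p))$ rounds.
\end{proposition}
\begin{proof}
Write $d=d(p)$. By Proposition~\ref{prop:base} we may assume $N>d$. Fix a large constant $h$, and put
\[
\tau=\big\lceil(N/d)^{1/h}\big\rceil,\qquad N_i=d\,\tau^{h-i}\quad(0\le i\le h),\qquad\lambda=1+\lceil\log_{4/3}N_0\rceil .
\]
Then $N\le N_0\le2^hN$. We pad the input to size $N_0$ and call the procedure $\mathsf{Reduce}_0$ of Figure~\ref{fig}. The calls are executed one after another, each by the whole team.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
If $i=h$, apply Proposition~\ref{prop:base}. Otherwise maintain an outer inverse $X$ of $A$, initially zero, and its residual $A'$. Let $(U_j,V_j)$ be the pairs of Corollary~\ref{cor:cond} for the sizes $N_i$ and $D=N_{i+1}$.

\smallskip
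\emph{Trial $j$} computes $Y=\mathsf{Reduce}_{i+1}(U_jA'V_j)$ and absorbs $V_jYU_j$. A \emph{short pass} performs trials $1,\ldots,24\tau$ in turn, and a \emph{long pass} performs trials $1,\ldots,24\tau^2$.
\begin{enumerate}
\item Perform $\lambda$ short passes.
\item If $A'=0$, return $X$.
\item Perform one long pass and go to Step 1.
\end{enumerate}
\end{minipage}}
\caption{The procedure $\mathsf{Reduce}_i(A)$, for a matrix $A$ of size $N_i\times N_i$.}\label{fig}
\end{figure}

\emph{Progress in a pass.}
By Lemma~\ref{lem:outer}, a trial lowers the rank of the residual by exactly the rank of the matrix passed to the recursive call. We claim that a pass starting from the residual $A_0$ lowers the rank by at least $\rk(U_jA_0V_j)$, for every trial $j$ that it contains. Suppose the earlier trials of the pass have lowered the rank by $t$. Then $\rk(A'-A_0)\le t$ when trial $j$ begins. This trial therefore lowers the rank by at least $\rk(U_jA_0V_j)-t$, which proves the claim.

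\emph{Trials in one call.}
Consider a call at level $i<h$ whose input has rank $r$. Once the residual has rank at most $D$, every short pass multiplies its rank by at most $3/4$, so one execution of Step 1 makes it zero. Hence there is no long pass if $r\le D$, and a long pass that starts at rank at most $D$ is the last one. Every other long pass lowers the rank by at least $D/4$. In all cases there are at most $5r/D$ long passes. The call thus returns a complete outer inverse, and its number of trials is at most
\begin{equation}\label{eq:trials}
24\tau\lambda+\frac{5r}{D}\,(24\tau\lambda+24\tau^2)\le240\lambda\Big(\tau+\frac{\tau^2r}{N_{i+1}}\Big).
\end{equation}

\emph{Calls at one level.}
The ranks of the matrices that a call passes to the next level add up to the rank of its own input. At every level, the ranks of all the inputs therefore add up to at most $N_0$. Let $K_i$ be the number of calls at level $i$. Summing (\ref{eq:trials}) over these calls gives
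\[
K_{i+1}\le240\lambda\,(\tau K_i+\tau^{i+3}).
\]
Since $K_0=1$, induction gives $K_i\le(480\lambda)^i\tau^{i+2}$.

\emph{Number of rounds.}
Apart from its recursive call, a trial at level $i$ uses $O(1)$ products of size $N_i$, and $\mu(N_i,p)\le1+\tau^{-2i}\mu(N_0,p)$. A call at level $h$ takes $O^*(1)$ rounds. As $h$ is constant and $\lambda=O(\log n)$, the total is
\[
O^*\Big(K_h+\sum_{i<h}K_{i+1}\,\mu(N_i,p)\Big)
=O^*\big(\tau^{h+2}+\tau^3\mu(N_0,p)\big)
=O^*\big(\tau^3\,(N/d+\mu(N,p))\big).
\]
Finally $\tau^3=O(n^{3/h})$, and $h$ can be taken arbitrarily large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Form $k$ teams of $p$ nodes, where $p$ is the largest power of two not exceeding $n/k$. Moving one instance to each team, and returning the outputs at the end, takes $O(k)$ rounds. Team $i$ computes $M_i^{-1}$ by Proposition~\ref{prop:rand} or Proposition~\ref{prop:det}, with $N=m$. By (\ref{eq:muT}) we have $\mu(m,p)=O(T(n,m,k))$, and $m/d(p)$ is the second term of the deterministic bound, up to a constant factor. The team then computes $M_i^{-1}B_i$ and $A_i(M_i^{-1}B_i)$ in $O^*(T(n,m,k))$ rounds. The simplified version is the case $m=n$, where we may take $\gamma=1$.
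\end{proof}

\section{Computation of the Determinant}

Ranks and inverses are given directly by Propositions~\ref{prop:rand} and~\ref{prop:det}. For the determinant we use a standard halving strategy, in the spirit of \cite{Eberly}, in which the two halves are processed in parallel.

Let $C(N,p)$ stand for $\mu(N,p)$ in the randomized case, and for $\mu(N,p)+N/(\sqrt n\,p^{1/(\omega+2)})$ in the deterministic case. In both cases $C(N/2,p/2)\le C(N,p)$. Moving an $N\times N$ matrix to one half of a team of $p$ nodes takes $O(C(N,p))$ rounds.

\begin{proposition}\label{prop:basis}
Let $p\le N=O(n)$ be powers of two. A team of $p$ nodes can find a maximal linearly independent set of columns of an $N\times N$ matrix in $O^*(C(N,p))$ rounds.
\end{proposition}
\begin{proof}
For $p=1$ the computation is local. Otherwise write the matrix as $(A_1\mid A_2)$, with $N/2$ columns in each part. Compute a complete outer inverse $X_1$ of $A_1$, the matrix $B=(I-A_1X_1)A_2$, and a complete outer inverse $X_2$ of $B$.

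The kernel of $I-A_1X_1$ is $\im A_1$. A column basis of $A_1$, together with the columns of $A_2$ indexed by a column basis of $B$, is therefore a column basis of the whole matrix. The matrices $X_1A_1$ and $X_2B$ have size $N/2\times N/2$. They have the same kernels as $A_1$ and $B$, and hence the same independent sets of columns. The two halves of the team process them in parallel. The recursion has $O(\log n)$ levels, each costing $O^*(C(N,p))$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
Form teams as in the proof of Theorem~\ref{th:main}. Only the determinant remains to be computed. Extend the matrix by an identity block so that its size $N<2n$ is a power of two. A team of one node works locally. A larger team applies Proposition~\ref{prop:basis} to the transpose of the left half of the matrix. If that half has fewer than $N/2$ independent rows, the determinant is zero. Otherwise, permute $N/2$ such rows to the top, so that the leading block $A_{11}$ becomes invertible. The determinant is the sign of the permutation times
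\[
\det(A_{11})\,\det\!\big(A_{22}-A_{21}A_{11}^{-1}A_{12}\big).
\]
The team computes the second matrix, and its two halves compute the two determinants in parallel. Again there are $O(\log n)$ levels of cost $O^*(C(N,p))$. In the randomized case Proposition~\ref{prop:rand} is invoked polynomially many times, so with high probability all invocations meet their time bounds.
\end{proof}

\section{Applications}

\subsection{Products of low rank}

Compressing a matrix to the size of its rank is a familiar device in centralized linear algebra (see, e.g., \cite{CKL}). Our reduction algorithms make it cheap enough to speed up distributed multiplication.

\begin{proof}[Proof of Theorem \ref{th:low}]
(a) Give each product $P=A_iB_i$ to a team of $\lfloor n/k\rfloor$ nodes. For $D=1,2,4,\ldots$, the team draws uniform $U\in\F^{D\times n}$ and $V\in\F^{n\times D}$ and computes $PV=A_i(B_iV)$ and $UP=(UA_i)B_i$. It finds a complete outer inverse $Y$ of $UPV$ by Proposition~\ref{prop:rand}, and forms $P'=(PV)Y(UP)$. It accepts $P'$ if $P'x=A_i(B_ix)$ for a uniform vector $x$. This is Freivalds' test \cite{Freivalds}, which accepts a wrong answer with probability at most $1/q$.

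Consider the first value $D\ge\rk P$, which is less than $2r$. By two applications of (\ref{eq:tail}), $\rk(UPV)=\rk P$ with probability at least $1-8/q$. In that case $VYU$ is a complete outer inverse of $P$ by Lemma~\ref{lem:outer}, and so $P'=P$. Up to this point, each of the products listed above has a dimension at most $2r$ and takes $O^*(T(n,r,k))$ rounds. By (\ref{eq:muT}), the same bound holds for the computation of $Y$. Since $q\ge n^c$, all teams succeed with high probability.

(b) Let $D=\lceil n^{17/26}\rceil$ and $\tau=\lceil n/D\rceil$, and pad the matrices to size $\tau D$. Take the first $24\tau$ pairs of Corollary~\ref{cor:cond}. Start from $A'=A$ and $P=0$, and maintain $AB=P+A'B$.

All the matrices $U_jA'V_j$ can be formed in $O(1)$ rounds. The node holding a column of $A'$ multiplies it by every $U_j$, which produces $O(n)$ values. The $O(n)$ rows of the matrices $U_jA'$ are then distributed evenly, and each is multiplied locally by its $V_j$.

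Next, $24\tau$ teams of $\Theta(D)$ nodes reduce these $D\times D$ matrices. By Proposition~\ref{prop:det} and $\omega\le9/4$, this takes $O^*(1+D^{10/9}/n+D^{13/17}/\sqrt n)=O^*(1)$ rounds. Choose $j$ with the largest rank, and let $Y$ be the outer inverse found for it. Subtract $(A'V_j)Y(U_jA')$ from $A'$ and add $(A'V_j)Y((U_jA')B)$ to $P$, using the old $A'$ in both. Every product here has a dimension $D=O(n^{3/4})$, so it takes $O^*(1)$ rounds because $\omega(1/2)=2$. The rank of $A'$ is multiplied by at most $3/4$. After $O(\log n)$ iterations $A'=0$ and $P=AB$.
\end{proof}

\subsection{Matchings}

An edge of a graph is \emph{allowed} if it belongs to some perfect matching.

\begin{corollary}
For simple graphs on $n$ vertices, the following can be computed with high probability in $O^*(n^{1-2/\omega})$ rounds: the allowed edges, the Gallai--Edmonds decomposition, and a minimum vertex cover of a bipartite graph with given bipartition.
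\end{corollary}
\begin{proof}
We use the same reductions as \cite{LG}. Let $A$ be the Tutte matrix, evaluated at random elements of a prime field of sufficiently large polynomial order. Compute its rank and a complete outer inverse $X$ by Proposition~\ref{prop:rand}. The following facts hold with high probability. The graph has a perfect matching exactly when $A$ is invertible, and then an edge $\{i,j\}$ is allowed exactly when $A^{-1}[i,j]\ne0$ \cite{RV}. A vertex $i$ is missed by some maximum matching exactly when the $i$-th unit vector lies outside the row space of $A$ \cite{Cheriyan}.

The columns of $I-XA$ span $\ker A$, so the last condition says that row $i$ of $I-XA$ is nonzero. The decomposition consists of these vertices, their other neighbors, and the remaining vertices. It is found in $O(1)$ further rounds. In a bipartite graph, the second class together with one side of the third class is a minimum vertex cover.
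\end{proof}

It remains open whether a single matrix can be inverted deterministically in $O^*(n^{1-2/\omega})$ rounds.

\begin{thebibliography}{99}\small
\bibitem{Adleman} L. Adleman. Two theorems on random polynomial time. FOCS 1978.
\bibitem{ABZ} A. Amanov, M. van den Berg and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{CEV} K. Censor-Hillel, T. Even and V. Vassilevska Williams. Faster cycle detection in the congested clique. arXiv:2408.15132, 2024.
\bibitem{CKKLPS} K. Censor-Hillel, P. Kaski, J. H. Korhonen, C. Lenzen, A. Paz and J. Suomela. Algebraic methods in the congested clique. PODC 2015.
\bibitem{Cheriyan} J. Cheriyan. Randomized $\tilde O(M(|V|))$ algorithms for problems in matching theory. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{CKL} H. Y. Cheung, T. C. Kwok and L. C. Lau. Fast matrix rank algorithms and applications. \emph{J. ACM} 60, 2013.
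\bibitem{CFG} M. T. Chu, R. E. Funderlic and G. H. Golub. A rank-one reduction formula and its applications to matrix factorizations. \emph{SIAM Review} 37, 1995.
\bibitem{Coppersmith} D. Coppersmith. Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. \emph{Math. Comp.} 62, 1994.
\bibitem{Eberly} W. Eberly. Efficient parallel independent subsets and matrix factorizations. SPDP 1991.
\bibitem{EGGSV} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. ISSAC 2007.
\bibitem{FG} M. A. Forbes and V. Guruswami. Dimension expanders via rank condensers. RANDOM 2015.
\bibitem{Freivalds} R. Freivalds. Fast probabilistic algorithms. MFCS 1979.
\bibitem{KP} E. Kaltofen and V. Pan. Processor efficient parallel solution of linear systems over an abstract field. SPAA 1991.
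\bibitem{LG} F. Le Gall. Further algebraic algorithms in the congested clique model and applications to graph-theoretic problems. DISC 2016. arXiv:1608.02674.
\bibitem{Lenzen} C. Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC 2013.
\bibitem{OpenAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.
\bibitem{RV} M. O. Rabin and V. V. Vazirani. Maximum matchings in general graphs through randomization. \emph{J. Algorithms} 10, 1989.
\bibitem{Tiskin} A. Tiskin. Communication-efficient parallel generic pairwise elimination. \emph{Future Generation Computer Systems} 23, 2007.
\bibitem{Uzn} P. Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
\bibitem{Wiedemann} D. Wiedemann. Solving sparse linear equations over finite fields. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\end{thebibliography}

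\end{document}
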